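# A One-Sum Proof of the Neighborhood Bound for Dynamic Reranking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the theorem of Sarkar and Moore that bounds the number of nodes of an undirected graph from which a random walk hits a positive label before a negative one, within $T$ steps, with probability at least $\alpha$. Counting hits at steps $1,\dots,T$, as their proof does, we obtain the same bound by adding up the one-step recursion for this probability over all nodes. The argument needs no union bound, no $t$-step transition probabilities and no time reversal. The same sum gives a bound for directed graphs in terms of the ratio of in-degree to out-degree. We also treat the convention in which positive nodes are assigned the value 1, which the original proof does not cover. A separate argument shows that the undirected bound then holds for every $T\ge3$, while it can fail for $T=1,2$.

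**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Theory

**Keywords:** reranking, hitting probability, harmonic function, double counting

## 1. INTRODUCTION

A user who marks a few search results as relevant or irrelevant supplies positive and negative labels on a graph. Sarkar and Moore [5] rerank the nodes by the probability $f^T$ that a $T$-step random walk meets a positive label first. Their branch and bound algorithm must explore every node whose score exceeds a threshold $\alpha$. How large can this set be?

Their Theorem 5.1 gives an answer for undirected graphs. If $S$ is the set of nodes with score at least $\alpha$, $L_p$ is the set of positive nodes, and $d$ is the weighted degree, then

$$|S|\le\frac{\sum_{p\in L_p}d(p)}{\min_{i\in S}d(i)}\cdot\frac{T}{\alpha}. \tag{1}$$

The original proof estimates each score by a sum of transition probabilities and then adds the estimates. We add the scores themselves. Their degree-weighted total starts at zero, and the recursion that computes them shows that it grows by at most $\sum_{p\in L_p}d(p)$ per step. This gives (1).

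Section 2 reviews earlier arguments and section 3 works through a toy example. Section 4 fixes the definitions, including the treatment of labeled starting nodes. Section 5 states the bound and two complements, and section 6 compares the proofs. All proofs are in the appendix.

## 2. PREVIOUS WORK

The score $f^T$ is a short term version of the harmonic functions of Zhu, Ghahramani and Lafferty [8]. Related locality results for truncated hitting times appear in [6]. We describe three existing routes to a bound such as (1).

The proof in [5] discards the negative labels and splits the hitting event by time and by positive node. With $P$ the transition matrix, this gives

$$f^T(i)\le\sum_{t=1}^T\sum_{p\in L_p}P^t(i,p). \tag{2}$$

It then applies the reversibility identity $d(i)P^t(i,p)=d(p)P^t(p,i)$, rearranges a triple sum, and uses the row sums of $P^t$.

The simplest earlier route we know is Markov chain folklore; see [1] for background. The degree vector is stationary, so $\sum_i d(i)P^t(i,p)=d(p)$ for every $t$. Multiplying the union bound (2) by $d(i)$ and summing over $i$ then leads to (1) without reversibility.

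The third route comes from local clustering. Spielman and Teng [7, Proposition 2.5] show that a lazy walk, started proportionally to degree in a set of conductance $\Phi$, leaves it within $t$ steps with probability at most $t\Phi/2$. They first prove a pointwise bound on the surviving mass by induction, and then bound the loss at each step. Their Lemma 2.7 turns this into a bound on the volume of bad starting nodes. The method adapts to our walk, with the complement of $L_p$ as the set. Oveis Gharan and Trevisan [4] sharpen the escape bound by spectral methods.

Tracking a total mass one step at a time is therefore not our idea. It appears in [7] and in the analysis of approximate PageRank by Andersen, Chung and Lang [2]. Our observation is that, applied directly to the recursion for $f^T$, it needs no preliminary estimate.

## 3. MOTIVATION

Think of node $i$ as a tank of cross-section $d(i)$, filled with water to level $f^t(i)$. In each round an unlabeled tank sends along each edge its level times the edge weight. This empties it exactly, so it creates no water. A labeled tank discards what it holds. A positive tank also sends one unit of fresh water per unit of edge weight. The supply per round is thus the total degree of the positive nodes, and a limited supply can raise only so many tanks to level $\alpha$.

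Table 1 follows this process on a triangle with unit weights, one positive node $p$, and two unlabeled nodes $u,v$. All degrees are 2.

**Table 1: Scores on the triangle.**

| $t$ | $f^t(p)$ | $f^t(u)=f^t(v)$ | water present | water supplied |
|---|---|---|---|---|
| 1 | 0 | 1/2 | 2 | 2 |
| 2 | 1/2 | 3/4 | 4 | 4 |
| 3 | 3/4 | 7/8 | 5 | 6 |

## 4. THE T-STEP SCORE AND ITS RECURSION

Let $V$ be a finite set of nodes with edge weights $w_{ij}\ge0$ and degrees $d(i)=\sum_jw_{ij}>0$. Self-loops are allowed and connectivity is not assumed. The graph is undirected if $w_{ij}=w_{ji}$ for all $i,j$. We write $d(A)=\sum_{i\in A}d(i)$. The nodes are partitioned into positive, negative and unlabeled sets $L_p$, $L_n$ and $U$.

The walk moves from $i$ to $j$ with probability $w_{ij}/d(i)$. Let $f^t(i)$ be the probability that the walk from $i$ lands on a labeled node at one of the steps $1,\dots,t$, and that the first such node is positive. Then $f^0=0$. The first step succeeds if it lands in $L_p$, fails if it lands in $L_n$, and otherwise leaves $t-1$ steps to go. Hence for all $i\in V$ and $t\ge1$,

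$$d(i)f^t(i)=\sum_{p\in L_p}w_{ip}+\sum_{j\in U}w_{ij}f^{t-1}(j). \tag{3}$$

On unlabeled nodes this is equation (4) of [5], multiplied by $d(i)$.

### 4.1 Unclamped vs. Clamped Scores

Two conventions for labeled starting nodes occur in [5]. The proof of the theorem sums over hitting times $1,\dots,T$, so the starting position is not a hit. Our $f^T$ follows this convention. The recursion in [5] instead clamps the score to 1 on $L_p$ and to 0 on $L_n$. We denote the clamped score by $\bar f^T$.

The two scores agree on all unlabeled nodes. However, (2) can fail for $\bar f^T$ at a positive node, so the original proof does not cover that convention. We treat it in section 5.2.

## 5. COUNTING THE NODES WITH HIGH SCORE

**THEOREM 5.1** (Sarkar and Moore [5]). *In an undirected graph, let $T\ge1$ and $\alpha>0$, and let $S$ be any nonempty set of nodes on which $f^T\ge\alpha$. Then (1) holds.*

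One may take $S$ to be all nodes with $f^T\ge\alpha$, or only the unlabeled ones.

The constant in (1) cannot be lowered. Take $n$ nodes with $w_{ij}=1$ for all $i,j$, one positive label and no negative label. Every node has score $\alpha=1-(1-1/n)^T$. With $S=V$, the ratio of the two sides of (1) is $n\alpha/T$, which tends to 1 as $n\to\infty$.

### 5.1 Directed Graphs

No bound for directed graphs is given in [5]. Our proof uses symmetry only to identify $d(j)$ with the in-degree $d_{\rm in}(j)=\sum_iw_{ij}$, so it extends directly.

**THEOREM 5.2.** *In a directed graph, let $\rho\ge0$ satisfy $d_{\rm in}(j)\le\rho\,d(j)$ for all $j\in U$. Let $T\ge1$ and $\alpha>0$, and let $S$ be any nonempty set on which $f^T\ge\alpha$. Then*

$$|S|\le\frac{\sum_{p\in L_p}d_{\rm in}(p)}{\min_{i\in S}d(i)}\cdot\frac{1+\rho+\dots+\rho^{T-1}}{\alpha}.$$

In particular, (1) holds whenever each node has equal in-degree and out-degree.

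The geometric growth is necessary in general. Take a complete $k$-ary tree of depth $T$ with unit-weight edges directed toward a positive root, and leave its other nodes unlabeled. Give the root one edge to an extra negative node with a self-loop. All $k+\dots+k^T$ unlabeled nodes have score 1, which gives equality with $\rho=k$ and $\alpha=1$.

### 5.2 Clamped Scores

Clamping puts all of $L_p$ into the high-scoring set, and this can break (1). On the triangle of section 3, take $T=1$ and $\alpha=1/2$. All three nodes have $\bar f^T\ge\alpha$, but the right side of (1) is 2. With $T=2$ and $\alpha=3/4$, all three again qualify, and the right side is $8/3$. These are the only values of $T$ for which failure is possible.

**THEOREM 5.3.** *In an undirected graph, let $T\ge3$ and $\alpha>0$, and let $S$ be any nonempty set on which $\bar f^T\ge\alpha$. Then (1) holds.*

This includes the default value $T=10$ of [5]. The proof is longer, because it must account for the water that flows back into $L_p$. Theorem 5.1 does not depend on it.

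## 6. COMPARISON WITH EARLIER PROOFS

All four arguments finish by comparing a total with the threshold $\alpha$. Table 2 lists what each does before that point.

**Table 2: Steps used to bound the total score.**

| Proof | Steps |
|---|---|
| Sarkar and Moore [5] | union bound (2); reversibility of $P^t$; exchange of a triple sum; row sums of $P^t$ |
| Stationary walk | union bound (2); column sums of $w$, giving $dP=d$; induction, giving $dP^t=d$; exchange of a triple sum |
| Escaping mass [7] | recursion for the surviving mass; induction for a pointwise bound; estimate of the one-step loss; telescoping |
| This paper | column sums of $w$ in the recursion (3); telescoping |

The stationary walk argument is the closest competitor, and it too is short if stationarity is quoted. However, our entire computation is the same size as the proof of stationarity: one column sum, iterated over $t$. Performing that sum on (3) already bounds the total score, so the union bound and the summation that follows it disappear. The saving is modest in length, since the theorem is elementary. The resulting proof follows a single number and uses no property of the scores except (3), nonnegativity and $f^0=0$.

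## 7. CONCLUSION

The bound of Sarkar and Moore for undirected graphs follows from summing the score recursion over the nodes. The same sum handles directed graphs with a bounded ratio of in-degree to out-degree. If positive nodes are clamped to 1, the undirected bound holds for all graphs exactly when $T\ge3$.

## 8. REFERENCES

[1] D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002.

[2] R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In *Proc. FOCS*, 2006.

[3] R. Basu, J. Hermon, and Y. Peres. Characterization of cutoff for reversible Markov chains. arXiv:1409.3250, 2014.

[4] S. Oveis Gharan and L. Trevisan. Approximating the expansion profile and almost optimal local graph clustering. arXiv:1204.2021, 2012.

[5] P. Sarkar and A. W. Moore. Fast dynamic reranking in large graphs. In *Proc. WWW*, 2009.

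[6] P. Sarkar, A. W. Moore, and A. Prakash. Fast incremental proximity search in large graphs. In *Proc. ICML*, 2008.

[7] D. A. Spielman and S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly-linear time graph partitioning. arXiv:0809.3232, 2008.

[8] X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *Proc. ICML*, 2003.

## APPENDIX

**Proof of Theorem 5.1:** Put $m_t=\sum_{i\in V}d(i)f^t(i)$. Since $\sum_iw_{ij}=d(j)$, summing (3) over $i\in V$ gives

$$m_t=d(L_p)+\sum_{j\in U}d(j)f^{t-1}(j)\le d(L_p)+m_{t-1}.$$

As $m_0=0$, we conclude that $\alpha\,|S|\min_{i\in S}d(i)\le m_T\le T\,d(L_p)$. ∎

**Proof of Theorem 5.2:** The same sum now gives

$$m_t=\sum_{p\in L_p}d_{\rm in}(p)+\sum_{j\in U}d_{\rm in}(j)f^{t-1}(j)\le\sum_{p\in L_p}d_{\rm in}(p)+\rho\,m_{t-1}.$$

Hence $\alpha\,|S|\min_{i\in S}d(i)\le m_T\le(1+\rho+\dots+\rho^{T-1})\sum_{p\in L_p}d_{\rm in}(p)$. ∎

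**Proof of Theorem 5.3:** Since $S$ is nonempty, $\alpha\le1$. Put $R=S\cap U$. Negative nodes have clamped score 0, so $S\subseteq R\cup L_p$.

We use the transition operator restricted to $U$, a standard tool (see [3, 4]). All functions below are restricted to $U$. Define

$$\langle g,h\rangle=\sum_{i\in U}d(i)g(i)h(i),\qquad (Qg)(i)=\frac1{d(i)}\sum_{j\in U}w_{ij}g(j),\qquad b(i)=\frac1{d(i)}\sum_{p\in L_p}w_{ip}.$$

Equation (3) reads $f^t=b+Qf^{t-1}$, so $f^t=b+Qb+\dots+Q^{t-1}b\ge b$ for $t\ge1$. The definitions give $Q1\le1-b$. Symmetry of $w$ gives $\langle g,Qh\rangle=\langle Qg,h\rangle$ and $\langle1,b\rangle\le d(L_p)$. By Cauchy–Schwarz, $d(i)(Qg)(i)^2\le\sum_{j\in U}w_{ij}g(j)^2$. Summing over $i\in U$ shows that $\|Qg\|\le\|g\|$ in the associated norm, and therefore $\langle b,Q^{T-1}b\rangle\le\langle b,b\rangle$.

For $t\ge1$ we have

$$\langle1,f^t\rangle=\langle1,b\rangle+\langle Q1,f^{t-1}\rangle\le\langle1,b\rangle+\langle1,f^{t-1}\rangle-\langle b,f^{t-1}\rangle.$$

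Adding these inequalities for $t=1,\dots,T$ yields

$$\langle1,f^T\rangle+\sum_{t=1}^{T-1}\langle b,f^t\rangle\le T\langle1,b\rangle. \tag{4}$$

The terms of the sum are nonnegative, and the indices $1$ and $T-1$ are distinct because $T\ge3$. Thus

$$\sum_{t=1}^{T-1}\langle b,f^t\rangle\ge\langle b,b\rangle+\langle b,f^{T-1}\rangle\ge\langle b,Q^{T-1}b+f^{T-1}\rangle=\langle b,f^T\rangle,$$

and (4) gives $\langle1+b,f^T\rangle\le T\langle1,b\rangle$.

On $R$ we have $(1+b)f^T\ge\alpha+\alpha b$. On $U\setminus R$ we have $(1+b)f^T\ge b\ge\alpha b$. Summing with weights $d(i)$ gives

$$\alpha\,d(R)+\alpha\langle1,b\rangle\le\langle1+b,f^T\rangle\le T\langle1,b\rangle.$$

Hence $\alpha\,d(R)\le(T-\alpha)\langle1,b\rangle\le(T-\alpha)\,d(L_p)$. Finally,

$$\alpha\,|S|\min_{i\in S}d(i)\le\alpha\,d(R)+\alpha\,d(L_p)\le T\,d(L_p).\qquad∎$$
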